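# Grokking Beyond the Sup Norm of the Memorization Error

Claude

*Autonomous unpublished manuscript*

## Abstract

When a sparse vector $a^*$ is learned by gradient descent with step size $\alpha$ and a small $\ell_1$ penalty $\beta$, generalization comes long after the data are fitted. Notsawo, Dumas and Rabusseau (2025) bound this delay under a null space property with constant $\rho$. They suggest that its true value is of order $\|\hat a-a^*\|_\infty/\alpha\beta$, where $\hat a$ is the memorizing solution. We show how far their bound can be pushed toward this law. In the worst case over all dimensions, reducing the error by a factor $\varepsilon$ takes the suggested time multiplied by a power of $1/\varepsilon$. The exponent is at least $1/3$ for every $\rho>0$, at most $0.54$ for $\rho\le0.01$, and asymptotic to $\pi^{-2}\log^2\frac1{1-\rho}$ as $\rho\to1$. For exact recovery of $s$-sparse vectors, the law can fail by a factor of order $s^{1/8}$, and this exponent tends to the largest possible value, $1/2$, as $\rho\to1$. The same results hold for the nuclear norm.

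## 1. Introduction

A model trained by gradient descent can fit its training set long before it generalizes. Power et al. (2022) named this behavior *grokking*. Small weight decay is one cause (Lyu et al., 2024), and Notsawo et al. (2025) showed that other regularizers, such as the $\ell_1$ and nuclear norms, have the same effect.

For sparse recovery, their Theorem 3.3 gives a delay of about $\|\hat a-a^*\|_2^2/(\alpha\beta\eta)$ to reach $\ell_1$ error $\mathcal O(\eta)$. Their experiments (Figure 4) and a coordinatewise heuristic (Appendix C.4) suggest a much smaller value, which we call the *sup-norm law*:
$$\Delta t\approx\frac{\|\hat a-a^*\|_\infty}{\alpha\beta}.\tag{1}$$
For matrices they suggest the same law with the operator norm (Figure 6 and Appendix C.6). The right side of (1) involves neither the dimension nor the accuracy. We ask whether their hypotheses imply it, and find the following: *at fixed relative accuracy, the sup-norm law is an upper bound in every dimension, but it must be multiplied by a power of the inverse accuracy, however small the null space constant is.*

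We make four contributions.

1. For every norm regularizer satisfying a null space condition, we prove that the test error decays at least as a power of time, with dimension-free constants (Theorem 2.2).
2. We construct sparse recovery problems on which the decay is only a power law. During the delay, their sup-norm error *grows* linearly with time (Theorem 3.2).
3. The exponents of the two bounds agree within an absolute factor for every $\rho$, and within a factor $1+o(1)$ as $\rho\to1$ (Corollary 3.3).
4. Both bounds extend to low-rank matrices (Corollary 3.4).

Section 2 describes the dynamics and gives the upper bound. Section 3 gives the lower bounds, and Section 4 discusses their scope. Earlier work and complete proofs are in the appendix.

## 2. Learning Dynamics: Fast Fitting and Slow Drift

Let $X\in\mathbb R^{N\times n}$ be nonzero, let $y^*=Xa^*$, and let $h$ be a norm with dual norm $h^\circ$. We study the iteration
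$$a^{(t+1)}=a^{(t)}-\alpha\big(X^\top(Xa^{(t)}-y^*)+\beta H^{(t)}\big),\qquad H^{(t)}\in\partial h(a^{(t)}),\tag{2}$$
with $a^{(0)}=0$ and $0<\alpha\,\sigma_{\max}(X^\top X)<2$. Write $K=\ker X$, and let $P$ be the orthogonal projection onto $K$. The memorizing solution is $\hat a=a^*-Pa^*$. We assume $\hat a\ne a^*$.

After memorization the residual is of order $\beta$, so the gradient of the loss remains comparable to the regularization term. Its effect is to keep the motion parallel to $K$. In the slow time $\tau=\alpha\beta t$, the error follows the flow
$$\dot v(\tau)\in-P\,\partial h\big(a^*+v(\tau)\big),\qquad v(0)=v_0:=\hat a-a^*.\tag{3}$$
Proposition 2.1 makes this precise. For $0\le\varepsilon<1$, define the *normalized delay*
$$T(\varepsilon):=\inf\{\tau:\|v(\tau)\|_2\le\varepsilon\|v_0\|_2\}.$$

### 2.1 Motivating Example

The heuristic behind (1) moves each coordinate at unit speed, which amounts to omitting $P$ from (3). To see that $P$ matters, take $h=\ell_1$, $a^*=2e_1$ and $K=\operatorname{span}\{u\}$, where $u=(-1,m^{-1/2},\dots,m^{-1/2})\in\mathbb R^{m+1}$ and $m\ge2$. Then
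$$v(\tau)=\big(1-\tfrac12(\sqrt m-1)\tau\big)_+u.$$
So $T(0)=2/(\sqrt m-1)$, although $\|v_0\|_\infty=1$. The law (1) is therefore not a lower bound on the delay. The harder question is whether it is an upper bound, since the projection can also drag coordinates away from their targets.

### 2.2 Theoretical Insights

We assume that, for some $\kappa\ge1$,
$$h(a^*+u)-h(a^*)\ge h(u)/\kappa\qquad\text{for all }u\in K.\tag{4}$$
Null space properties imply this condition, as we recall in Section 3.

**Proposition 2.1.** *Assume (4), and fix the problem, $\alpha$ and $\varepsilon\in(0,1)$. As $\beta\to0$, the residual of (2) is $\mathcal O(\beta)$ after $\mathcal O(\log(1/\beta))$ steps. The first step $t_\varepsilon$ at which $\|a^{(t)}-a^*\|_2\le\varepsilon\|v_0\|_2$ satisfies $\alpha\beta\,t_\varepsilon\to T(\varepsilon)$.*

*Proof.* See Appendix C.1. ∎

Define the increasing function
$$\Psi(p):=\frac{p}{\sqrt{2+p}}\exp\big(\sqrt{1+p}\,\arctan\sqrt{1+p}\big),\qquad p>0.$$

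**Theorem 2.2.** *There is a function $\overline p(\kappa)$ with*
$$\overline p(\kappa)\le\Psi^{-1}(\kappa),\qquad \overline p(\kappa)\le(1+o(1))\frac{\log^2\kappa}{\pi^2}\quad(\kappa\to\infty),$$
*such that the following holds. Assume (4), and put $D=\min\{h^\circ(\hat a-a^*),h^\circ(a^*)\}$. For every $p>\overline p(\kappa)$ and $\tau\ge0$,*
$$\|v(\tau)\|_2\le C\,(1+\tau/D)^{-1/p}\,\|v_0\|_2,\tag{5}$$
*where $C$ depends only on $p$ and $\kappa$. In particular, $T(\varepsilon)\le D\,(C/\varepsilon)^{p}$.*

*Proof sketch.* We view the error in logarithmic time. Subgradients have dual norm at most one, so errors at well-separated times are nearly orthogonal. The error must therefore keep turning. Turning costs energy, and a slowly decaying trajectory has little energy available. An uncertainty principle quantifies this conflict. The details are in Appendix C.2. ∎

## 3. Beyond the Sup Norm

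### 3.1 Sparse Recovery

Let $h=\ell_1$, and let $a^*$ have support $S$ of size $s$. We use the same hypothesis as Notsawo et al. (2025).

**Definition 3.1.** A matrix $X$ has the *robust null space property* relative to $S$, with constants $\rho\in(0,1)$ and $\tau_0>0$, if
$$\|u_S\|_1<\rho\|u_{S^c}\|_1+\tau_0\|Xu\|_2\qquad\text{for all }u\ne0.$$
It has the property *of order $s$* if this holds for every set of at most $s$ indices.

For $u\in K$ we have $\|a^*+u\|_1-\|a^*\|_1\ge\|u_{S^c}\|_1-\|u_S\|_1$. The property relative to $S$ therefore gives (4) with
$$\kappa=\frac{1+\rho}{1-\rho}.$$
Theorem 2.2 then shows that the delay at fixed relative accuracy is $\mathcal O(\|\hat a-a^*\|_\infty/\alpha\beta)$. Our main result is that the dependence on the accuracy cannot be removed, or even made logarithmic.

**Theorem 3.2.** *For every $\rho\in(0,1)$ there are $\lambda>1$ and an exponent $p=\underline p(\rho)$ with*
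$$\underline p(\rho)\ge\frac13,\qquad \underline p(\rho)\ge(1-o(1))\frac{\log^2\kappa}{\pi^2}\quad(\rho\to1),$$
*such that the following holds. For every integer $d\ge1$ there are a matrix $X$ with orthonormal rows and an $s$-sparse vector $a^*\in\mathbb R^n$ with these properties.*

1. *$X$ has the robust null space property of order $s$, with constants $\rho$ and $2\sqrt n$. Moreover, $\lambda^d=\Theta(s^{p/(2+2p)})$ and $n=\mathcal O(s\log s)$.*
2. *The nonzero entries of $a^*$ are $\Theta(1)$, $\|\hat a-a^*\|_\infty=\Theta(1)$, and $\|\hat a-a^*\|_2=\Theta(\|a^*\|_2)$.*
3. *At each of the times $\tau=\lambda^m-1$, $m=0,\dots,d$,*
$$\|v(\tau)\|_2=(1+\tau)^{-1/p}\|v_0\|_2\qquad\text{and}\qquad\|v(\tau)\|_\infty=\Omega(1+\tau).$$

*The implied constants depend only on $\rho$.*

*Proof sketch.* We prescribe a self-similar polygonal path through the inner products of its vertices, and let $K$ be their span. Each vertex receives a private block of coordinates outside the support. Away from that vertex the block is zero, so its subgradient is free. These free values make the path an exact solution of (3), provided that a scalar sequence satisfies a list of inequalities. Appendix C.3 gives the construction and two such sequences. ∎

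Let $\Delta(\rho,\varepsilon)$ be the supremum of $T(\varepsilon)/\|\hat a-a^*\|_\infty$ over all problems, in all dimensions, that satisfy Definition 3.1 relative to the support with constant $\rho$. Define the *delay exponent*
$$p(\rho):=\limsup_{\varepsilon\to0}\frac{\log\Delta(\rho,\varepsilon)}{\log(1/\varepsilon)}.$$
The sup-norm law predicts $p(\rho)=0$.

**Corollary 3.3.** *We have $1/3\le p(\rho)\le\Psi^{-1}(\kappa)$ and $p(\rho)=\Theta(1+\log^2\kappa)$, with absolute constants. As $\rho\to1$,*
$$p(\rho)\sim\frac1{\pi^2}\log^2\frac1{1-\rho}.$$
*For every such problem and every $p>\overline p(\kappa)$, the exact recovery time satisfies*
$$T(0)\le C(p,\rho)\min\big\{n^{p/(2+2p)}\|\hat a-a^*\|_\infty,\ s^{p/(2+2p)}\|a^*\|_\infty\big\}.$$
*For $0<p<\underline p(\rho)$, neither of these two bounds holds uniformly.*

*Proof.* See Appendix C.4. ∎

For example, $\Psi(0.54)>1.025$, so $1/3\le p(\rho)\le0.54$ whenever $\rho\le0.01$.

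**Memorization.** The examples are easy to fit, because $X$ has orthonormal rows. At memorization their weights are bounded, and their error is a constant fraction of the signal.

**Generalization.** The $\ell_1$ norm and the Euclidean error then decrease monotonically, while the error moves onto fewer and fewer coordinates. The largest weight reaches $\Omega(s^{1/8})$ before returning to order one, and exact recovery takes slow time $\Omega(s^{1/8})$. As $\rho\to1$, both exponents can be raised arbitrarily close to $1/2$.

**Other Iterative Methods.** Proposition 2.1 also holds for the projected subgradient and proximal gradient methods (Appendix C.1). Both bounds therefore apply to them.

### 3.2 Matrix Factorization

Now let $A^*\in\mathbb R^{n_1\times n_2}$ have rank $r$, and let $h$ be the nuclear norm. A measurement map $\mathcal F$ has the *robust rank null space property* if, for all matrices $U$,
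$$\sum_{i\le r}\sigma_i(U)\le\rho\sum_{i>r}\sigma_i(U)+\tau_0\|\mathcal F(U)\|_2.$$

**Corollary 3.4.** *Under this property, Corollary 3.3 holds with the operator and Frobenius norms in place of $\ell_\infty$ and $\ell_2$, with $r$ in place of $s$, and with $\min(n_1,n_2)$ in place of $n$.*

*Proof.* See Appendix C.4. ∎

## 4. Discussion and Conclusion

Under a null space property, the sup norm of the memorization error controls the time needed for any fixed relative improvement. It does not control the time needed for exact recovery. Between these regimes the worst-case test error follows a power law.

We have not determined $p(\rho)$ exactly at fixed $\rho$, and our results concern noiseless labels in the limit $\beta\to0$. Stronger assumptions on the design also rule out our examples. Suppose that $\|u\|_2\le C\|u\|_1/\sqrt s$ on $K$, as is the case under a restricted isometry property (Foucart and Rauhut, 2013, Chapter 6). Then (6) below gives $T(0)\le C\kappa\|a^*\|_\infty$. So two standard conditions that both guarantee $\ell_1$ recovery allow polynomially different grokking delays.

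# Appendix

## A. Related Works

**Grokking.** The closest work is Notsawo et al. (2025), which supplies the model, the hypotheses and the law (1). For weight decay, Boursier et al. (2025) describe grokking as fast interpolation followed by slow norm minimization. Proposition 2.1 is an elementary convex instance of that picture. Xu et al. (2026) bound the delay in ridge regression, and Khanh et al. (2026) relate it to a gap between parameter norms. Kur et al. (2026) study how sparsity and the choice of norm affect generalization near interpolation. To our knowledge, the worst-case delay relative to (1) had not been studied.

**Extinction Times.** For gradient flows of one-homogeneous functionals, the extinction time is at least the dual norm of the initial point, with equality when the flow yields a spectral decomposition (Bungert et al., 2021). Giga and Kohn (2011) obtain upper bounds by combining energy dissipation with the at most linear growth of a weak norm. Inequality (8) uses their idea. Applied at a single time, it gives the exponent $\kappa$. Applying it to pairs of times is what lowers the exponent to $\pi^{-2}\log^2\kappa$.

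**Tools.** Roulet et al. (2020) use the implication from null space properties to (4) to analyze restarted methods. Designing a worst case through its Gram matrix is the idea of performance estimation (Drori and Teboulle, 2014). The constant $\pi^2$ comes from Bohman's inequality, and the sine sequence in Lemma C.4 is the one behind the classical Fejér–Korovkin kernel.

## B. Notations

We write $|\cdot|$ for the Euclidean norm, $\#B$ for the size of a set, and $\hat\nu(b)=\int e^{i\omega b}\,d\nu(\omega)$ for the characteristic function of a probability measure $\nu$. Logarithms are natural.

For $u\in K$, put $E(u)=h(a^*+u)-h(a^*)$. Then (3) is the gradient flow of the convex Lipschitz function $E$ on $K$. It has a unique Lipschitz solution, along which $\frac{d}{d\tau}E(v)=-|\dot v|^2$ almost everywhere (Brézis, 1973, Chapter III). Convexity and (4) give
$$-\frac12\frac{d}{d\tau}|v|^2\ge E(v)\ge\frac{h(v)}\kappa.\tag{6}$$
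Hence $|v|$ decreases strictly until it reaches zero, which happens in finite time.

## C. Proofs

### C.1 Proof of Proposition 2.1

Let $L$ bound the Euclidean norms of the subgradients of $h$. Write $e^{(t)}=a^{(t)}-a^*$ and $z^{(t)}=(I-P)e^{(t)}$. The map $I-\alpha X^\top X$ has norm $q<1$ on $K^\perp$, so
$$|z^{(t)}|\le q^t|z^{(0)}|+\frac{\alpha\beta L}{1-q}.$$
This proves the claim about the residual.

We also have $Pe^{(t+1)}=Pe^{(t)}-\alpha\beta PH^{(t)}$. Let $x(\tau)$ interpolate the points $Pe^{(t)}$ linearly at the times $\alpha\beta t$, so that $x(0)=v_0$. Write $\dot v=-PG$ with $G\in\partial h(a^*+v)$. Monotonicity of $\partial h$ gives $\langle H^{(t)}-G,e^{(t)}-v\rangle\ge0$. On the $t$-th interval, therefore,
$$\frac12\frac d{d\tau}|x-v|^2=-\langle H^{(t)}-G,x-v\rangle\le2L|x-e^{(t)}|\le2L\big(\alpha\beta L+|z^{(t)}|\big).$$
Integration gives $|x(\tau)-v(\tau)|^2=\mathcal O(\alpha\beta(1+\tau))$. Finally, $|Pe^{(t)}|\le|e^{(t)}|\le|Pe^{(t)}|+|z^{(t)}|$, and $|v|$ is strictly decreasing at $T(\varepsilon)$. Hence $\alpha\beta t_\varepsilon\to T(\varepsilon)$.

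For the projected method the same proof applies, with $z^{(t)}=0$ for $t\ge1$. The proximal method is (2) with $H^{(t)}\in\partial h(a^{(t+1)})$, and we use $e^{(t+1)}$ in the monotonicity step. ∎

### C.2 Proof of Theorem 2.2

Call $\gamma>0$ *excluded* for $\kappa$ if no symmetric probability measure $\nu$ on $\mathbb R$ satisfies
$$\int\omega^2d\nu\le\gamma(\gamma+1)\qquad\text{and}\qquad|\hat\nu(b)|\le\kappa\gamma\,e^{-(\gamma+1)b}\quad\text{for all }b\ge0.\tag{7}$$
Let $\overline p(\kappa)$ be the infimum of $1/\gamma$ over excluded $\gamma$. Lemma C.1 below gives the two stated bounds on $\overline p$. Since (5) becomes weaker as $p$ grows, it suffices to prove it for $p=1/\gamma$ with $\gamma$ excluded. Implied constants in this proof depend only on $\gamma$ and $\kappa$.

**Step 1: correlations.** Replacing $a^*$ by $a^*/D$ and $v(\tau)$ by $v(D\tau)/D$, we may assume $D=1$. For $x\ge1$, put $V(x)=v(x-1)$ and $\mathcal E(x)=E(V(x))$.

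Let $u\in K$. Since $\langle v_0,u\rangle=-\langle a^*,u\rangle$, we have $|\langle v_0,u\rangle|\le h(u)$. Subgradients of $h$ have dual norm at most one, so $|\langle\dot v,u\rangle|\le h(u)$. Thus $|\langle V(x),u\rangle|\le x\,h(u)$, and (4) gives
$$|\langle V(x),V(x')\rangle|\le\kappa\,x\,\mathcal E(x')\qquad(x,x'\ge1).\tag{8}$$

**Step 2: energy.** Define $w(r)=e^{\gamma r}V(e^r)$ for $r\ge\log2$. Let $w$ vanish for $r\le0$ and be affine on $[0,\log2]$. Then $w$ is Lipschitz with compact support, and
$$I:=\int_{\mathbb R}|w|^2=\int_2^\infty x^{2\gamma-1}|V|^2dx+\mathcal O(|v_0|^2).$$
By (6) and integration by parts,
$$\int_2^\infty x^{2\gamma}\mathcal E\,dx\le-\frac12\int_2^\infty x^{2\gamma}(|V|^2)'\,dx=\gamma I+\mathcal O(|v_0|^2).\tag{9}$$
Since $\mathcal E$ is nonincreasing, $\mathcal E(2)\le\int_1^2\mathcal E\le|v_0|^2/2$. Using $\mathcal E'=-|V'|^2$ and integrating by parts again,
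$$\int_2^\infty x^{2\gamma+1}|V'|^2dx\le\gamma(2\gamma+1)I+\mathcal O(|v_0|^2).$$
It follows that
$$\begin{aligned}\int_{\mathbb R}|w'|^2&=\int_2^\infty\Big(\gamma^2x^{2\gamma-1}|V|^2+\gamma x^{2\gamma}(|V|^2)'+x^{2\gamma+1}|V'|^2\Big)dx+\mathcal O(|v_0|^2)\\&\le\gamma(\gamma+1)I+\mathcal O(|v_0|^2).\end{aligned}\tag{10}$$

**Step 3: the spectral measure.** Fix $b\ge0$, and consider $\int\langle w(r),w(r+b)\rangle\,dr$. By Cauchy–Schwarz, the range $r\le\log2$ contributes $\mathcal O(|v_0|\sqrt I)$. By (8), the remaining range contributes at most $\kappa e^{\gamma b}\int_2^\infty x^{2\gamma}\mathcal E(e^bx)\,dx$ in absolute value. A change of variables and (9) give
$$\Big|\int_{\mathbb R}\langle w(r),w(r+b)\rangle\,dr\Big|\le\kappa\gamma e^{-(\gamma+1)b}I+\mathcal O\big(|v_0|^2+|v_0|\sqrt I\big).\tag{11}$$
Let $\nu_w$ have density $\big|\int w(r)e^{-i\omega r}dr\big|^2/(2\pi I)$. By Plancherel's theorem, it is a symmetric probability measure. Its second moment is $I^{-1}\int|w'|^2$, and $\hat\nu_w(b)$ is $I^{-1}$ times the integral in (11).

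**Step 4: compactness.** Suppose that $I/|v_0|^2\to\infty$ along some sequence of problems satisfying (4), with arbitrary dimensions and norms. By (10), the measures $\nu_w$ are tight. By (10), (11) and lower semicontinuity of the second moment, any weak limit satisfies (7). This is impossible, so $I=\mathcal O(|v_0|^2)$ uniformly over all problems.

Since $|V|$ is nonincreasing, $|V(x)|^2(x^{2\gamma}-2^{2\gamma})/(2\gamma)\le I$ for $x\ge2$. Together with $|V|\le|v_0|$, this proves (5). ∎

**Lemma C.1.** *(a) If $\Psi(1/\gamma)>\kappa$, then $\gamma$ is excluded. (b) For fixed $c\in(0,1)$, the value $\gamma=c\pi^2/\log^2\kappa$ is excluded for all large $\kappa$.*

*Proof.* (a) The function $y\mapsto\cos\sqrt y$ is convex and decreasing on $[0,\pi^2]$, and reaches its global minimum at $\pi^2$. Its tangent at any point of that interval therefore lies below it on all of $[0,\infty)$. If $\nu$ satisfies (7) and $\omega_0=\sqrt{\gamma(\gamma+1)}$, integrating the tangent inequality gives
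$$\hat\nu(b)\ge\cos(\omega_0b)\qquad(0\le\omega_0b\le\pi).$$
Put $r=(\gamma+1)/\omega_0=\sqrt{1+1/\gamma}$, and choose $b$ with $\omega_0b=\arctan r$. Then (7) gives $\kappa\gamma\ge e^{r\arctan r}/\sqrt{1+r^2}$, that is, $\kappa\ge\Psi(1/\gamma)$.

(b) We use Bohman's inequality: *a probability measure on $\mathbb R$ whose characteristic function vanishes outside $(-1,1)$ has second moment at least $\pi^2$* (Bohman, 1960; see also Ehm et al., 2004).

Suppose that (7) has solutions along a sequence $\kappa\to\infty$. Rescale them by $\omega\mapsto\omega\log\kappa$. The rescaled measures have second moment at most $c\pi^2(1+\gamma)$. Their characteristic functions are bounded by $\gamma\to0$ on $|b|\ge1$. A weak limit contradicts Bohman's inequality. ∎

### C.3 Proof of Theorem 3.2

The following definition collects the scalar conditions that the construction needs.

**Definition C.2.** Take $\lambda,\mu>1$, $\delta>0$, an integer $M\ge1$, and $f_0,\dots,f_M\ge0$. Put $q=1/(\lambda\mu)$. Extend $f$ by $f_i=0$ for $i<0$ and $f_i=q^{i-M}f_M$ for $i>M$. For $j\in\mathbb Z$, set
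$$k_j=\delta\mathbf 1_{j=0}+\sum_if_if_{i+j},\qquad \sigma_j=\frac{\mu^{-j}k_j-\mu^{-j-1}k_{j+1}}{\lambda^{j+1}-\lambda^j}.$$
For $\kappa_0\ge1$, these data form a *$\kappa_0$-profile* if
$$\sigma_{-1}=\sigma_0>0\qquad\text{and}\qquad-\kappa_0\sigma_0\le\sigma_j\le\sigma_0\quad\text{for all }j.\tag{12}$$
The *exponent* of the profile is $p=\log\lambda/\log\mu$.

Lemmas C.3 and C.4 below provide profiles with $\kappa_0<\kappa$ and the exponents claimed in the theorem. We now turn any such profile into a sparse recovery problem.

**Step 1: scales.** We will choose large constants $\Lambda,C_1,C_2$, in this order and independently of $d$. Put $d'=d+M$. For $0\le j\le d'$ and $0\le m\le d$, define
$$R=\Lambda q^{-d'},\qquad b_j=\lceil q^{j-d'}\rceil,\qquad J_m=\sigma_0R^2\mu^{-m}q^m.$$
Thus $Rq^j/\Lambda\le b_j\le2Rq^j/\Lambda$. Let $\varphi_{m,j}=\mu^{-m}f_{j-m}$ for $j<d'$, and let $\varphi_{m,d'}=\mu^{-m}f_{d'-m}/\sqrt{1-q^2}$. The last value accounts for the geometric tail of $f$, so
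$$\sum_{j=0}^{d'}\varphi_{l,j}\varphi_{m,j}=\mu^{-l-m}\big(k_{l-m}-\delta\mathbf 1_{l=m}\big).\tag{13}$$

**Step 2: the vectors.** The coordinates are divided into blocks $U_j$, for $0\le j\le d'$, and $W_m,Y_m,Z_m$, for $0\le m\le d$. The vectors $v_0,\dots,v_d$ and $a^*$ are constant on each block, with the values in the table. The vector $v_m$ vanishes on $W_l,Y_l,Z_l$ for $l\ne m$.

| Block | Size | Entries of $v_m$ | Entries of $a^*$ |
|---|---|---|---|
| $U_j$ | $b_j^2$ | $R\varphi_{m,j}/b_j$ | $1$ |
| $W_m$ | $b_m^2$ | $x_m/b_m$ | $1$ |
| $Y_m$ | $\lceil C_1J_m\rceil$ | $-y_m/\#Y_m$ | $c_m$ |
| $Z_m$ | $\lceil C_2R^2\rceil$ | $z_m/\#Z_m$ | $0$ |

Here $x_m$ will be chosen in $[\bar x_m/2,\bar x_m]$, where $\bar x_m=\sqrt\delta R\mu^{-m}$. The $\ell_1$ mass of $v_m$ on the $U$ and $W$ blocks is
$$r_m=b_mx_m+R\sum_jb_j\varphi_{m,j}.$$
The remaining values are
$$y_m=r_m+\frac{\kappa_0-1}2J_m,\qquad z_m=\frac{\kappa_0+1}2J_m,\qquad c_m=\frac{r_m+R^2\mu^{-m}k_m}{y_m}.$$

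**Step 3: the constants.** All estimates in this step are uniform in $d$, $m$ and the choice of $x_m$. The bounds on $b_j$ show that $\Lambda r_m/J_m$ lies between two positive constants that depend only on the profile. Since $\kappa_0<\kappa$, we can fix $\rho'$ strictly between $(\kappa_0-1)/(\kappa_0+1)$ and $\rho$. Choose $\Lambda$ so that
$$\frac{r_m+y_m}{z_m}=\frac{\kappa_0-1+4r_m/J_m}{\kappa_0+1}\le\rho'.\tag{14}$$
Now $r_m,y_m,z_m=\Theta(J_m)$. Since $0\le k_m=\mathcal O(q^m)$, we also have $c_m=\Theta(1)$.

Because $J_m=\mathcal O(\bar x_m^2)$, we can choose $C_1$ so that
$$y_m/\#Y_m<c_m,\qquad y_m^2/\#Y_m\le\bar x_m^2/4.\tag{15}$$
The support $S$ of $a^*$ is the union of the $U$, $W$ and $Y$ blocks. Summing geometric series gives $s=\Theta(R^2)$.

Choose $C_2$ so that $z_m^2/\#Z_m\le\bar x_m^2/4$, and so that $\vartheta:=s/\#Z_m$ satisfies $\vartheta<1$ and
$$\rho'':=\frac{\rho'+\vartheta}{1-\vartheta}<\rho.$$

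The block sizes are now fixed. The quantity $x_m^2+y_m^2/\#Y_m+z_m^2/\#Z_m$ is continuous in $x_m$. It is below $\bar x_m^2$ at $x_m=\bar x_m/2$, and above it at $x_m=\bar x_m$. Choose $x_m$ to give equality. Then (13) yields
$$\langle v_l,v_m\rangle=R^2\mu^{-l-m}k_{l-m}\qquad(0\le l,m\le d).\tag{16}$$
Let $K=\operatorname{span}\{v_0,\dots,v_d\}$, and let the rows of $X$ be an orthonormal basis of $K^\perp$.

**Step 4: the null space property.** Take $u=\sum_m\xi_mv_m\in K$. Its mass outside $S$ is exactly $Q=\sum_m|\xi_m|z_m$, and (14) gives $\|u_S\|_1\le\rho'Q$. A set $S'$ of at most $s$ indices contains at most a fraction $\vartheta$ of each $Z_m$. Hence
$$\|u_{S'}\|_1\le(\rho'+\vartheta)Q\le\rho''\|u_{S'^c}\|_1.$$
For general $u$, apply this to $Pu$ and use $\|u-Pu\|_1\le\sqrt n\,|Xu|$. We obtain
$$\|u_{S'}\|_1\le\rho''\|u_{S'^c}\|_1+\sqrt n\,|Xu|.$$
For $u\ne0$ the right side is positive, so the inequality is strict with the constants $\rho$ and $2\sqrt n$.

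**Step 5: the starting point.** For every $m$, the definition of $c_m$ and (16) give
$$\langle-a^*,v_m\rangle=-r_m+c_my_m=R^2\mu^{-m}k_m=\langle v_0,v_m\rangle.$$
Thus the vector $v_0$ of Step 2 is indeed $-Pa^*=\hat a-a^*$.

**Step 6: the trajectory.** Let $v(\tau)$ equal $v_l$ at time $\lambda^l-1$ and be affine between these times. We check that it solves (3). On the segment from $v_l$ to $v_{l+1}$, (16) gives
$$\langle-\dot v,v_m\rangle=\frac{\langle v_l-v_{l+1},v_m\rangle}{\lambda^{l+1}-\lambda^l}=\frac{\sigma_{l-m}}{\sigma_0}J_m.\tag{17}$$
Let $G$ be the vector equal to $1$ on $S$ and to a number $\eta_m$ on each $Z_m$. Then
$$\langle G,v_m\rangle=r_m-y_m+\eta_mz_m.$$
As $\eta_m$ runs from $-1$ to $1$, this runs from $-\kappa_0J_m$ to $J_m$. By (12), we can choose every $\eta_m\in[-1,1]$ so that it equals (17), and then $\eta_l=\eta_{l+1}=1$. Since the $v_m$ span $K$, this choice gives $\dot v=-PG$.

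On this segment, $a^*+v$ is positive on $S$, by (15) and the signs in the table. It is nonnegative on $Z_l\cup Z_{l+1}$ and zero on the other $Z$ blocks. So $G$ is a subgradient of the $\ell_1$ norm at $a^*+v$. By uniqueness, our path is the solution of (3) on $[0,\lambda^d-1]$.

**Step 7: sizes.** By (16), $|v_m|=\mu^{-m}|v_0|=\lambda^{-m/p}|v_0|$. The entries of $v_m$ on $W_m$ are $x_m/b_m=\Theta(\lambda^m)$. This proves property 3.

Since $\varphi_{0,j}=\mathcal O(q^j)$, every entry of $v_0$ is $\mathcal O(1)$, so $\|v_0\|_\infty=\Theta(1)$. Both $|v_0|$ and $|a^*|$ are $\Theta(R)$. This proves property 2.

Finally, $s=\Theta((\lambda\mu)^{2d})$ and $n=s+(d+1)\lceil C_2R^2\rceil=\mathcal O(s\log s)$. Together with Step 4, this proves property 1. ∎

It remains to construct the profiles. Direct substitution gives
$$\sigma_{j-1}-\sigma_j=\frac{q^j}{\lambda-1}B_j,\qquad B_j:=\lambda\mu\,k_{j-1}-(\lambda+1)k_j+\mu^{-1}k_{j+1}.\tag{18}$$
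Since $k$ is even, $\sigma_{-1}=\sigma_0$ is equivalent to the first identity below, and it implies the second:
$$(\lambda\mu+\mu^{-1})k_1=(\lambda+1)k_0,\qquad \sigma_0=\frac{\mu-\mu^{-1}}{\lambda-\lambda^{-1}}\,k_1.\tag{19}$$

**Lemma C.3.** *There is a $1$-profile with exponent $1/3$.*

*Proof.* Take $\lambda=4/3$, $\mu=\lambda^3$, $M=1$, $f_0=3/4$ and $f_1=1$. Then $q=81/256$, and
$$k_1=\frac34+\frac q{1-q^2}=1.1016\ldots,\qquad\sum_if_i^2=\frac9{16}+\frac1{1-q^2}=1.6737\ldots$$
Also $k_j=q^{j-1}k_1$ for $j\ge1$. The first identity in (19) requires $k_0=1.6912\ldots$, which corresponds to a positive $\delta$. The second gives $\sigma_0=(\lambda^2+1+\lambda^{-2})k_1>3.3\,k_1$.

For $j\le-1$ we have $\mu^{-j}k_j=\lambda^{j+4}k_1$. So $\sigma_j=-\lambda^4k_1>-3.2\,k_1$ for $j\le-2$. For $j\ge1$ we have $0\le\sigma_j\le\mu^{-1}k_1/(\lambda^2-\lambda)<k_1$. Hence (12) holds with $\kappa_0=1$. ∎

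**Lemma C.4.** *As $\kappa\to\infty$, there are $\kappa_0$-profiles with $\kappa_0<\kappa$ and exponent at least $(1-o(1))\pi^{-2}\log^2\kappa$.*

*Proof.* Fix $\lambda>1$ and $M\ge3$. Put $\theta=\pi/M$ and $f_i=\sin(i\theta)$ for $0\le i\le M$. Since $f_M=0$, the sequence $f$ does not depend on $\mu$. Summation gives
$$k_j=\delta\mathbf 1_{j=0}+\tfrac12\big((M-j)\cos j\theta+\sin j\theta\,\cot\theta\big)\qquad(0\le j\le M).$$
In particular, $k_0=M/2+\delta$, $k_1=(M/2)\cos\theta$, and $k_j=0$ for $|j|\ge M-1$. For $\delta\ge0$, let $\mu>1$ be the unique solution of the first identity in (19). It depends continuously on $\delta$.

*The upper inequality in (12).* First take $\delta=0$. For $1\le j<M$,
$$k_{j-1}+k_{j+1}=2\cos\theta\,k_j+\sin\theta\sin j\theta,\qquad k_{j-1}-k_{j+1}=(M-j)\sin\theta\sin j\theta.$$
Put $A_\pm=(\lambda\mu\pm\mu^{-1})/2>0$. Then $\lambda+1=2A_+\cos\theta$, so
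$$B_{\pm j}=\sin\theta\,\sin j\theta\,\big(A_+\pm(M-j)A_-\big)\qquad(1\le j<M).$$
On this range, $B_j$ is positive and $B_{-j}/\sin j\theta$ is strictly increasing in $j$. These are finitely many strict inequalities, so they persist for some $\delta\in(0,M^{-2})$. Fix such a $\delta$.

We have $\sigma_j=0$ for $j\le-M$ and for $j\ge M-1$. By (18), as $j$ runs from $-M$ to $-1$, the sequence $\sigma_j$ is first nonincreasing and then nondecreasing. It is nonincreasing for $j\ge0$. Its maximum is therefore $\sigma_{-1}=\sigma_0>0$.

*The lower inequality in (12).* Negative values of $\sigma_j$ occur only for $-M<j\le-2$. There $k_{j+1}\le M/2\le2k_1$, so $-\sigma_j\le2k_1(\lambda\mu)^M/(\lambda-1)$. By (19), condition (12) holds with
$$\kappa_0=\frac{4(\lambda\mu)^M}{\mu-\mu^{-1}}.$$

*The exponent.* Let $M\to\infty$ with $\lambda$ fixed. Then $k_0/k_1-1\sim\pi^2/(2M^2)$, and (19) gives
$$\log\mu\sim\frac{\lambda+1}{\lambda-1}\cdot\frac{\pi^2}{2M^2},\qquad\log\kappa_0\sim M\log\lambda.$$
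Given a large $\kappa$, take the largest $M$ with $\kappa_0<\kappa$. Then $M\sim\log\kappa/\log\lambda$, and
$$\frac{\log\lambda}{\log\mu}\sim\frac{2(\lambda-1)}{(\lambda+1)\log\lambda}\cdot\frac{\log^2\kappa}{\pi^2}.$$
The first factor tends to $1$ as $\lambda\downarrow1$, which proves the lemma. ∎

### C.4 Proofs of Corollaries 3.3 and 3.4

**Sparse recovery.** Theorem 2.2 gives $p(\rho)\le\overline p(\kappa)$. For the lower bound, take $\varepsilon$ small and $p=\underline p(\rho)$. Let $d$ be the largest integer with $\lambda^{-d/p}\ge\varepsilon$. The problem from Theorem 3.2 has $T(\varepsilon)\ge\lambda^d-1=\Omega(\varepsilon^{-p})$ and $\|v_0\|_\infty=\Theta(1)$. Hence $p(\rho)\ge\underline p(\rho)$. The claims about $p(\rho)$ follow from the bounds on $\underline p$ and $\overline p$, since $\log\kappa\sim\log\frac1{1-\rho}$ as $\rho\to1$.

Because $\|v\|_1\ge|v|$, inequality (6) gives $T(0)\le\tau+\kappa|v(\tau)|$ for every $\tau$. Take $\tau=D^{1/(1+p)}|v_0|^{p/(1+p)}$ with $p>\overline p(\kappa)$. Then (5) gives
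$$T(0)\le C\,D^{1/(1+p)}|v_0|^{p/(1+p)}.$$
The two stated bounds follow from $|v_0|\le\sqrt n\,\|v_0\|_\infty$ and $|v_0|\le|a^*|\le\sqrt s\,\|a^*\|_\infty$. The problems from Theorem 3.2 have $T(0)=\Omega(s^{\underline p/(2+2\underline p)})$ and $n=\mathcal O(s\log s)$. They violate both bounds for $p<\underline p(\rho)$ as $d\to\infty$. ∎

**Matrices.** We use Mirsky's inequality $\sum_i|\sigma_i(A)-\sigma_i(B)|\le\|A-B\|_*$. It gives
$$\|A^*+U\|_*-\|A^*\|_*\ge\sum_{i>r}\sigma_i(U)-\sum_{i\le r}\sigma_i(U).$$
So (4) holds with the same $\kappa$, and the upper bounds follow as above.

For the lower bounds, take a problem from Theorem 3.2 and put $A^*=\operatorname{diag}(a^*)$. Let $\mathcal F$ record every off-diagonal entry, together with $X$ applied to the diagonal. Then $\mathcal F$ has orthonormal rows, and its kernel is $\operatorname{diag}(K)$. Step 4 of Appendix C.3 gives the rank null space inequality of order $r=s$ on this kernel. Mirsky's inequality extends it to all matrices with $\tau_0=\sqrt n$.

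If $G$ is a subgradient of the $\ell_1$ norm at $a$, then $\operatorname{diag}(G)$ is a subgradient of the nuclear norm at $\operatorname{diag}(a)$. Hence $\operatorname{diag}(v(\tau))$ solves the matrix version of (3). Its operator and Frobenius norms are $\|v(\tau)\|_\infty$ and $\|v(\tau)\|_2$, so the lower bounds carry over. ∎
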